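# What a Non-Bayesian Player Can Guarantee in a Repeated Game with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A player with $r$ actions repeatedly plays a finite game against an informed opponent. He knows only that the game belongs to a given family, which may be uncountable, and he has no prior. After each stage he sees a signal whose meaning depends on the unknown game. Every game carries a target payoff.

For deterministic signals we prove a dichotomy. Either at most $r$ of the games already make the targets unattainable, or one strategy attains the target in every game with probability one. In the second case the expected shortfall after $n$ stages is $O(n^{2/3}(\ln n)^{1/3})$. The constant depends on the size and payoff scale of the true game, but not on the family, and the order cannot be improved in general.

For random signals with finitely many values and unknown laws, we characterize the targets attainable uniformly over the opponent's strategies. Here a topological obstruction appears, which a Bayesian player never meets.

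## 1. Introduction

What a player loses by not knowing the game depends on what he is told while playing it. In the theory of Aumann and Maschler [2] there are finitely many possible games and a prior over them. Kohlberg [10], building on Blackwell [4], found optimal strategies for the uninformed player in that model, with signals that may depend on the game. The speed of convergence was studied by Zamir [21] and by Mertens [16], to whom the order $(\ln n/n)^{1/3}$ for a fixed finite family is due. Infinite families with a prior and observed actions are treated in [8, 17, 20].

Baños [3] and Megiddo [15] dispensed with both the prior and the finite list. Their player may face any matrix game, and still secures its value. They use one particular signal, the payoff itself. Other signals can also suffice. For example, Feldman, Kalai and Tennenholtz [7] showed that in symmetric zero-sum games it is enough to see the opponent's action.

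General signals with a single *known* signalling matrix are the subject of Rustichini [19] and of the theory of approachability under partial monitoring [14, 18]. In that setting Kwon and Perchet [11] obtained the rate $n^{-1/3}$ for polyhedral targets.

In this paper the family of finite games is arbitrary, the signalling matrix is part of what is unknown, and the targets are arbitrary. Taking the target of each game to be its value gives the question behind [15]: under which information can an uninformed player guarantee as much as an informed one?

There is one evident obstacle. The opponent may be able to produce the same signal distributions in several games, while no mixed action meets the targets of all of them. By Helly's theorem, $r$ games suffice to exhibit this. For deterministic signals, Theorem 1 says that nothing else can go wrong. It also says that the worst-case order of loss for an arbitrary family is the same as for a family of two games.

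The main work is to make the bound independent of the family. One could apply the finite theory to longer and longer lists of games, but its constants depend on the list. Moreover, games with almost identical signal distributions may require opposite actions. Our strategy treats the two kinds of ignorance separately. Possible payoffs are numerous, and are handled by exponential weights [1]. Possible signalling patterns are few once the observed signals are given, and are tested and discarded, much as games are in [15]. A linear system joins the two parts. The idea of choosing an action and an estimator together comes from [13]; see also [12].

Theorem 2 deals with unknown noise. It gives an exact criterion for guarantees that are uniform over the opponent's strategies. It is a counterpart, for games, of the topological criterion of Dembo and Peres [6] for testing hypotheses.

## 2. The strategy

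Player I has $r$ rows, and $\Delta$ is the set of his mixed actions. A *flag* is an $r$-tuple $h=(h_1,\dots,h_r)$ of finitely supported distributions on some set of signals. It is *deterministic* if each $h_i$ is a point mass. A *column* is a pair $(g,h)$, where $g\in\mathbb R^r$ and $h$ is a flag. A *game* $\Gamma$ is a finite nonempty list of columns.

We write $|\Gamma|$ for the largest absolute payoff and $\operatorname{conv}\Gamma$ for the convex hull of the columns. The game $\Gamma+\varepsilon$ is obtained by adding $\varepsilon$ to every payoff.

At stage $t$ the players simultaneously choose a row $i$ and a column $(g,h)$. Player I is credited with $X_t=g_i$, but sees only a signal drawn from $h_i$. He remembers his rows and signals. Player II knows the game, the strategy of I, and the whole past. In a given game only finitely many histories of each length can occur, so no measurability assumptions are needed.

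Player I knows a family $\mathcal F$ containing the true game. We subtract each game's target from its payoffs, leaving the signals unchanged, so that **all targets are zero**. A strategy *secures $\Gamma$ almost surely* if, against every strategy of II,

$$\operatorname{Prob}\Big\{\liminf_{n\to\infty}\frac1n\sum_{t\le n}X_t\ge0\Big\}=1 .$$

It *secures $\Gamma$ uniformly* if

$$\liminf_{n\to\infty}\ \inf_\tau\ \frac1n\,E\sum_{t\le n}X_t\ge0,$$

where $\tau$ ranges over the strategies of II. The speed may depend on $\Gamma$. The *deficit* over $n$ stages is

$$D_n=\max_{0\le m\le n}\Big(-\sum_{t\le m}X_t\Big).$$

**Definition.** A *conflict* in $\mathcal F$ consists of games $\Gamma_1,\dots,\Gamma_r\in\mathcal F$, not necessarily distinct, points $(g^k,f)\in\operatorname{conv}\Gamma_k$ with a common flag $f$, and a probability vector $p$, such that every coordinate of $\sum_kp_kg^k$ is negative.

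We first describe a procedure for a finite set $\Sigma$ of signals. Let $F$ be the set of flags over $\Sigma$, and let $J\subset F$ be finite. A *$J$-game* has its payoffs in $[-1,1]$ and the flags of its columns in $J$. Its *pattern* $S(\Gamma)\subset J$ is the set of those flags. An *array* is an element $a$ of $\mathbb R^{r\times\Sigma}$, extended by zero to signals outside $\Sigma$. Put

$$\langle a,h\rangle=\sum_{i,s}a(i,s)h_i(s).$$

Given finitely many $J$-games and a probability $p$ on them, consider the following system. Its unknowns are $x\in\Delta$, an array $a_\Gamma$ for each game, and an array $b_S$ for each pattern that occurs:

$$\langle a_\Gamma,h\rangle\le x\cdot g\quad\text{for every column }(g,h)\text{ of }\Gamma,\tag{1}$$

$$\langle b_S,h\rangle\le0\quad\text{for every }h\in S,\tag{2}$$

$$\sum_\Gamma p_\Gamma a_\Gamma+\sum_Sb_S=0.\tag{3}$$

The array $a_\Gamma$ gives a cautious estimate of the payoff in $\Gamma$, and $b_S$ measures evidence against the pattern $S$. By (3), any estimated loss, averaged over the games, is matched by evidence against patterns. Lemma 3 below supplies a number $L=L(J)\ge1$ such that, in the absence of conflicts, the system has a solution with all array entries in $[-L,L]$.

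For an integer $T\ge4$ put

$$\Lambda=\ln T,\qquad\gamma=(\Lambda/T)^{1/3},\qquad\eta=\frac{\gamma^2}{rL},\qquad Q=(2T+1)^r|J|.$$

A *$(J,T)$-game* is a $J$-game whose payoffs are multiples of $1/T$. We regard it as a subset of the $Q$ possible columns, and write $c(\Gamma)$ for its cardinality. Let $\mathcal G$ be a family of $(J,T)$-games without conflicts.

**Procedure $P(J,\mathcal G,T)$**

0. Set LIST $=\mathcal G$, $W_\Gamma=Q^{-c(\Gamma)}$ for each game, and $B_S=0$ for each pattern. Repeat steps 1–4 for at most $T$ stages.
1. Let $p$ be proportional to $W$ on LIST. Solve (1)–(3) for LIST, with array entries in $[-L,L]$. If LIST is empty, let $x$ be uniform.
2. Play a row $i$ drawn with probabilities $q_i=(1-\gamma)x_i+\gamma/r$, and observe the signal $s$. If $s\notin\Sigma$, halt.
3. For each game in LIST, multiply $W_\Gamma$ by $\exp(-\eta\,a_\Gamma(i,s)/q_i)$. For each pattern occurring in LIST, add $\eta\,b_S(i,s)/q_i$ to $B_S$.
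4. Remove from LIST every game whose pattern satisfies $B_S>3\Lambda$.

Now let $\mathcal F$ have deterministic flags and no conflict. Let $J(\Sigma)$ be the set of deterministic flags over $\Sigma$. Form $\mathcal G(\Sigma,T)$ by treating each $\Gamma\in\mathcal F$ as follows. Divide its payoffs by $|\Gamma|$ if $|\Gamma|>0$, and round them up to multiples of $1/T$. Delete every column having a signal outside $\Sigma$, and discard the game if no column remains. However large $\mathcal F$ is, the resulting family is finite.

**Strategy S**

0. Let $\Sigma$ consist of one arbitrary symbol. Divide time into periods of lengths $T=4,8,16,\dots$.
1. At the beginning of each period, start $P(J(\Sigma),\mathcal G(\Sigma,T),T)$.
2. Whenever it halts, add the new signal to $\Sigma$ and start it afresh, with the new $\Sigma$ and the same $T$.
3. At the end of the period, cut off the current run.

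**Theorem 1.** *There are constants $C(r,c)$ with the following property. Let $\mathcal F$ be any family of games with $r$ rows and deterministic flags.*

*(i) If $\mathcal F$ has a conflict, no strategy secures all its games, in either sense.*

*(ii) If $\mathcal F$ has no conflict, Strategy S secures all its games in both senses. In every $\Gamma\in\mathcal F$ with at most $c$ columns, against every strategy of II, and for all $n$,*

$$E\,D_n\le C(r,c)\,|\Gamma|\,n^{2/3}(\ln2n)^{1/3}.\tag{4}$$

The strategy is told neither $c$ nor $|\Gamma|$. The Appendix shows that the order in (4) is attained by a family of two games with four rows.

For random signals, take the signals to be positive integers. The games with $c$ columns and signals in $\{1,\dots,m\}$ form a closed subset of a Euclidean space. Call a family *compact* if it is a finite union of compact subsets of these spaces, and *$\sigma$-compact* if it is a countable union of such subsets.

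**Theorem 2.** *Let $\mathcal F$ be any family of games with $r$ rows and random signals of this kind. The following are equivalent.*

*(a) One strategy secures every game of $\mathcal F$ uniformly.*

*(b) The family $\{\Gamma+\varepsilon:\Gamma\in\mathcal F,\ \varepsilon>0\}$ is contained in a $\sigma$-compact family without conflicts.*

*(c) One strategy secures every game of $\mathcal F$ both uniformly and almost surely.*

## 3. Proof of the theorems

We begin with three lemmas about a single stage. Distances between flags are taken in the $\ell_1$ norm $\|\cdot\|$.

**Lemma 1.** *A family $\mathcal F$ has no conflict if and only if, for every flag $f$, there is $x(f)\in\Delta$ such that $x(f)\cdot g\ge0$ whenever $\Gamma\in\mathcal F$ and $(g,f)\in\operatorname{conv}\Gamma$.*

*Proof.* Such an $x(f)$ clearly excludes a conflict at $f$. Suppose that there is none. Then the compact convex sets $\{x\in\Delta:x\cdot g\ge0\}$, for the vectors $g$ in question, have empty intersection. They lie in dimension $r-1$, so by Helly's theorem some $r$ of them have empty intersection. For these, $\max_x\min_kx\cdot g^k<0$. The minimax theorem supplies the weights of a conflict. ∎

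The condition of Lemma 1 survives multiplying any game by a positive number, raising payoffs, and deleting columns. In particular, $\mathcal G(\Sigma,T)$ has no conflict.

We use Hoffman's theorem [9]. For every matrix $A$ there is $\kappa(A)$ such that, whenever $\{z:Az\le b\}$ is nonempty, the distance from any point $z$ to this set is at most $\kappa(A)\|(Az-b)^+\|$.

**Lemma 2.** *There is $\kappa=\kappa(J)\ge1$ with the following properties.*

*(a) Let $\Gamma$ be a $J$-game, $(g,h)\in\operatorname{conv}\Gamma$, and $f\in\operatorname{conv}S(\Gamma)$. Then there is $(g',f)\in\operatorname{conv}\Gamma$ with $\max_i|g_i-g_i'|\le\kappa\|h-f\|$.*

*(b) Let $\mathcal A$ be a nonempty collection of nonempty subsets of $J$, let $f\in F$, and put $d=\sum_{S\in\mathcal A}\operatorname{dist}(f,\operatorname{conv}S)$. Then either $\kappa d\ge1$, or there is $f^*\in\bigcap_{S\in\mathcal A}\operatorname{conv}S$ with $\|f-f^*\|\le\kappa d$.*

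*Proof.* (a) Group the columns by their flags, and write

$$(g,h)=\sum_{j\in S(\Gamma)}y_j\,(g^j,j),$$

where $y$ is a probability vector and each $(g^j,j)$ lies in $\operatorname{conv}\Gamma$. Hoffman's theorem gives a probability vector $y'$ with $\sum_jy_j'\,j=f$ and $\|y-y'\|\le\kappa\|h-f\|$. The matrix of this system depends only on the pattern. Take $g'=\sum_jy_j'g^j$.

(b) If the intersection is empty, $d$ has a positive minimum over $f\in F$. Otherwise, describe each $\operatorname{conv}S$ by finitely many linear inequalities. The point $f$ violates each of them by at most a constant times $d$, and Hoffman's theorem applies to the joint system.

There are finitely many patterns and collections, so one $\kappa$ serves for all. ∎

**Lemma 3.** *There is $L=L(J)\ge1$ such that, for every finite nonempty family of $J$-games without conflicts and every probability $p$ on it, system (1)–(3) has a solution with array entries in $[-L,L]$.*

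*Proof.* Let $\mathcal A$ be the collection of patterns of the family, and put $L_0=4\kappa^22^{|J|}$. Let $Z$ be the compact convex set of all $(x,a,b)$ that satisfy (1) and (2) and have array entries in $[-L_0,L_0]$. For a point of $Z$, denote the left side of (3) by $e$.

Fix $f\in F$. We construct a point of $Z$ with $\langle e,f\rangle=0$. Put $d_S=\operatorname{dist}(f,\operatorname{conv}S)$ and $d=\sum_{S\in\mathcal A}d_S$. We claim that there is $x\in\Delta$ such that, for every game of the family,

$$x\cdot g+\kappa\|h-f\|\ge-\kappa^2d\qquad\text{for all }(g,h)\in\operatorname{conv}\Gamma.\tag{5}$$

If $\kappa d\ge1$, any $x$ will do, since $x\cdot g\ge-1$. Otherwise take $f^*$ from Lemma 2(b) and $x=x(f^*)$ from Lemma 1. Lemma 2(a) then gives

$$x\cdot g\ge-\kappa\|h-f^*\|\ge-\kappa\|h-f\|-\kappa^2d .$$

This proves (5).

The number $\kappa\|h-f\|$ is the maximum of $\langle u,f-h\rangle$ over arrays $u$ with entries in $[-\kappa,\kappa]$. By (5) and the minimax theorem, each game has such an array $u_\Gamma$ with

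$$\langle u_\Gamma,h-f\rangle-\kappa^2d\le x\cdot g\qquad\text{for all }(g,h)\in\operatorname{conv}\Gamma.\tag{6}$$

In the same way, each $S\in\mathcal A$ has an array $v_S$ with entries in $[-1,1]$ such that

$$\kappa^2\big(\langle v_S,h-f\rangle+d_S\big)\le0\qquad\text{for all }h\in S.\tag{7}$$

On $F$, a constant function $k$ is represented by the array whose entries all equal $k/r$. Hence the left sides of (6) and (7) can be written as $\langle a_\Gamma,h\rangle$ and $\langle b_S,h\rangle$. Since $\|f\|=r$ and $d_S\le2r$, these arrays have entries in $[-L_0,L_0]$. Thus $(x,a,b)\in Z$, and

$$\langle e,f\rangle=-\kappa^2d+\kappa^2\sum_Sd_S=0.$$

The function $\langle e,f\rangle$ is bilinear on $Z\times F$. By the minimax theorem, one point of $Z$ satisfies $\langle e,f\rangle\ge0$ for all $f\in F$. At that point, choose a single pattern $S$ and replace $b_S$ by $b_S-e$. This preserves (2) and gives (3). We may take $L=(2+2^{|J|})L_0$. ∎

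We next analyze one run of the procedure. Consider a column $(g,h)$ with payoffs in $[-1,1]$. Call it *regular* for $\Gamma^*\in\mathcal G$ if $\Gamma^*$ has a column $(g^*,h)$ with $g_i\ge g_i^*-1/T$ for all $i$. Call it *foreign* if some $h_i$ is concentrated outside $\Sigma$.

**Lemma 4.** *Suppose that $\Gamma^*\in\mathcal G$ has at most $c$ columns, and that II uses only columns that are regular for $\Gamma^*$ or foreign. Then the expected deficit of a run of $P(J,\mathcal G,T)$ is at most $C_1(J,c)\,\gamma T$. The same holds, without any $\Gamma^*$, if II uses only foreign columns. The constant depends on neither $\mathcal G$ nor $T$.*

*Proof.* Let $E_t$ denote expectation given the past and the column $(g,h)$ chosen at stage $t$. For an array $a$ with entries in $[-L,L]$, put $\hat a=a(i,s)/q_i$, where $i$ and $s$ are the realized row and signal. Since $q_i\ge\gamma/r$,

$$E_t\hat a=\langle a,h\rangle,\qquad|\eta\hat a|\le\gamma\le1,\qquad\hat a^2\le L^2q_i^{-2},\qquad E_tq_i^{-2}\le r^2/\gamma.\tag{8}$$

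We shall use $\gamma^3T=\Lambda\ge1$, and the inequality $e^z\le1+z+z^2$ for $|z|\le1$.

Let $N_t$ count the foreign columns up to stage $t$, and let $N$ be their total in the run. Each of them halts the run with conditional probability at least $\gamma/r$, and the run halts at most once. Therefore

$$EN\le r/\gamma\le r\gamma T.\tag{9}$$

This settles the case in which all columns are foreign. In the other case, let $\nu$ be the stage at which $\Gamma^*$ is removed or the run ends, whichever comes first.

**Assertion 5.** *The probability that $\Gamma^*$ is removed is at most $1/T+r\gamma$.*

Let $S=S(\Gamma^*)$. The increment $\eta\hat b_S$ of $B_S$ has conditional mean at most $0$ at a regular column, by (2). At a foreign column its mean is at most $\eta rL=\gamma^2$. By (8), its conditional second moment is at most $\gamma^3$. Hence

$$\exp\big(B_S-\gamma^3t-\gamma^2N_t\big),$$

stopped at $\nu$, is a supermartingale starting at $1$.

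Removal requires $B_S>3\Lambda$, and $\gamma^3t\le\Lambda$. So if $\Gamma^*$ is removed, either $\gamma^2N>1$, or the supermartingale ends above $e^\Lambda=T$. Markov's inequality and (9) prove the assertion.

Write $\alpha_t$ for the value of $\hat a_{\Gamma^*}$ at stage $t\le\nu$.

**Assertion 6.** *There is a constant $C_2(J,c)$ such that*

$$E\max_{0\le m\le\nu}\Big(-\sum_{t\le m}\alpha_t\Big)\le C_2(J,c)\,\gamma T.$$

The initial total weight of LIST is at most $(1+1/Q)^Q\le\exp(1)$. By (3) and (8), step 3 multiplies the total weight by

$$\sum_\Gamma p_\Gamma\exp(-\eta\hat a_\Gamma)\le1+\eta\sum_S\hat b_S+\eta^2L^2q_i^{-2}\le\exp\Big(\eta\sum_S\hat b_S+\eta^2L^2q_i^{-2}\Big).$$

Step 4 can only reduce it. Over the stages, the terms $\eta\hat b_S$ add up to $B_S$. This number never exceeds $3\Lambda+1\le4\Lambda$, because it is frozen when its pattern is removed. There are at most $2^{|J|}$ patterns.

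After step 3 of a stage $m\le\nu$, the total weight is at least that of $\Gamma^*$, which is at least $Q^{-c}\exp(-\eta\sum_{t\le m}\alpha_t)$. At a halting stage all estimates are zero, and the same is true. Taking logarithms, we obtain for all $m\le\nu$

$$-\sum_{t\le m}\alpha_t\le\frac{1+c\ln Q+2^{|J|+2}\Lambda}{\eta}+\eta L^2\sum_{t\le\nu}q_{t,i_t}^{-2}.$$

Here $\ln Q\le(2r+|J|)\Lambda$ and $\Lambda/\eta=rL\gamma T$. By (8), the last term has expectation at most $rL\gamma T$. This proves the assertion.

**Assertion 7.** *We have*

$$E\max_{0\le m\le\nu}\sum_{t\le m}(\alpha_t-X_t)\le\big(3+r(1+rL)+4rL\big)\gamma T.$$

At a regular column, (1) and $1/T\le\gamma$ give

$$E_tX_t=q\cdot g\ge x\cdot g^*-2\gamma-1/T\ge E_t\alpha_t-3\gamma .$$

At a foreign column, $E_t(\alpha_t-X_t)\le1+rL$. Thus every partial sum of the conditional means is at most $3\gamma T+(1+rL)N$.

By (8), $E_t(\alpha_t-X_t)^2\le4r^2L^2/\gamma$. Doob's $L^2$ inequality bounds the expected maximum of the centered partial sums by

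$$4rL\sqrt{T/\gamma}\le4rL\gamma T.$$

Together with (9), this proves the assertion.

The deficit of the run is at most the sum of the maxima in Assertions 6 and 7, plus $T$ if $\Gamma^*$ is removed. By Assertion 5, this last contribution has expectation at most $(1+r)\gamma T$. Lemma 4 follows. ∎

**Proof of Theorem 1.** (i) Take a conflict, and let $\delta>0$ be such that all coordinates of $\sum_kp_kg^k$ are at most $-\delta$. In $\Gamma_k$, let II draw his columns independently from a mixture with mean $(g^k,f)$.

The observations of I have the same law in all $r$ cases. His row at stage $t$ therefore has a law $x_t$ that does not depend on $k$, and

$$\sum_kp_kE_kX_t=x_t\cdot\sum_kp_kg^k\le-\delta .$$

So the games cannot all be secured uniformly. Payoffs are bounded, so by Fatou's lemma they cannot all be secured almost surely.

(ii) We may assume that $|\Gamma|>0$, and measure payoffs in units of $|\Gamma|$. The true game has at most $rc$ signals. Thus $|\Sigma|\le rc+1$ at all times, and each period contains at most $rc+1$ runs.

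In each run, every column of $\Gamma$ is either foreign or regular for the member of $\mathcal G(\Sigma,T)$ obtained from $\Gamma$. If $\Gamma$ was discarded, all its columns are foreign. Lemma 4 therefore applies conditionally on the past. Its constant is bounded in terms of $r$ and $c$, because $J(\Sigma)$ is determined, up to renaming signals, by $r$ and $|\Sigma|$.

The deficit of consecutive runs is at most the sum of their deficits. Hence a period of length $T$ contributes at most a constant times $T^{2/3}(\ln T)^{1/3}$ in expectation. The periods meeting the first $n$ stages have lengths $2^k\le4n$. Summing over them gives (4), and (4) implies that $\Gamma$ is secured uniformly.

By (4), $\sum_k2^{-k}E\,D_{2^k}<\infty$. So $2^{-k}D_{2^k}\to0$ almost surely. Since $D_n$ is nondecreasing, $D_n/n\to0$ almost surely. ∎

One more lemma is needed for random signals.

**Lemma 8.** *Let $K$ be a compact family without conflicts, and let $\varepsilon>0$. There are $T$ and a $T$-stage strategy whose expected total payoff is at least $-2\varepsilon T$ in every game of $K$, against every strategy of II.*

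*Proof.* Choose a finite $\Sigma$ containing all signals of $K$. Triangulate $F$ into simplices of diameter at most $\delta$, and let $J$ be the set of vertices. For $\Gamma\in K$ define $\Gamma^\delta$ as follows. Replace each column $(g,h)$ by the columns $(g+\varepsilon,h')$, where $h'$ runs over the vertices of a simplex containing $h$.

For small $\delta$ the family $\{\Gamma^\delta:\Gamma\in K\}$ has no conflict. Indeed, a conflict at a flag $f$ gives games $\Gamma_k\in K$ and points $(g^k,h^k)\in\operatorname{conv}\Gamma_k$ with

$$\|h^k-f\|\le\delta,\qquad\sum_kp_kg^k_i\le-\varepsilon\quad\text{for all }i.$$

Suppose that this happened for arbitrarily small $\delta$. Along a subsequence the games, their mixing weights, $p$ and $f$ would all converge. The limit would be a conflict in $K$.

Fix a suitable $\delta$. Scale the games $\Gamma^\delta$ by a common factor into $[-1,1]$, round their payoffs up to multiples of $1/T$, and run the procedure on the resulting family. The numbers of columns are bounded independently of $T$.

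A column of $\Gamma+\varepsilon$ gives the same payoffs and signal laws as a lottery over its replacements in $\Gamma^\delta$. So Lemma 4 applies, and the expected total payoff in $\Gamma$ is at least $-\varepsilon T-C\gamma T$, with $C$ independent of $T$ and of $\Gamma\in K$. Take $T$ large. ∎

**Proof of Theorem 2.** Clearly (c) implies (a).

Assume (a), and fix the strategy. Let $x_n(f)\in\Delta$ be the expected frequency of its rows in the first $n$ stages, when the signals are drawn from the flag $f$. Over each finite set of signals this is a polynomial in $f$. If II draws his columns independently with mean $(g,f)$, the expected average payoff is $x_n(f)\cdot g$.

Let $K_N$ consist of the games with at most $N$ columns, signals in $\{1,\dots,N\}$, and $|\Gamma|\le N$, such that

$$x_n(f)\cdot g\ge0\qquad\text{for all }n\ge N\text{ and all }(g,f)\in\operatorname{conv}\Gamma.$$

For each $n$ and each choice of mixing weights this is a closed condition, so $K_N$ is compact. If $\Gamma\in\mathcal F$ and $\varepsilon>0$, then (a) puts $\Gamma+\varepsilon$ in some $K_N$. Any limit point of the sequence $x_n(f)$ serves as $x(f)$ in Lemma 1 for $\bigcup_NK_N$. This proves (b).

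Assume (b), and write the $\sigma$-compact family as an increasing union of compact families $K_j$. By Lemma 8 there is a block strategy, of some length $T_j$, with expected total payoff at least $-T_j/j$ throughout $K_j$. If an unexpected signal arrives, let it finish the block arbitrarily. For $j=1,2,\dots$ in turn, play this block strategy $T_{j+1}^2$ times, starting afresh each time. For large $n$, every block meeting the first $n$ stages then has length at most $\sqrt n$.

Fix $\Gamma\in\mathcal F$ and $\varepsilon>0$. For all large $j$ we have $\Gamma+\varepsilon\in K_j$. A block of type $j$ then has conditional expected total payoff at least $-(\varepsilon+1/j)T_j$ in $\Gamma$. An unfinished block costs at most $|\Gamma|\sqrt n$. Hence the expected total payoff is at least $-\varepsilon n-o(n)$, uniformly over the strategies of II.

The block totals minus their conditional means are martingale differences. Up to stage $n$, the squares of their bounds sum to $O(n^{3/2})$. By Azuma's inequality and the Borel–Cantelli lemma, their sum is $o(n)$ almost surely. Thus the lower limit of the average payoff is at least $-\varepsilon$ almost surely. As $\varepsilon$ was arbitrary, (c) follows. ∎

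## 4. Discussion

**When ignorance is harmless.** Let the signals be deterministic and the targets be the values. By Theorem 1 and Lemma 1, one has only to name a suitable mixed action for each flag. No continuity or measurability is required of the choice.

If the signal is the payoff, choose a row with the greatest mean signal. This recovers the theorem of [15]. The same choice works if the signal is an unknown positive multiple of the payoff, plus an unknown term depending on the column. If the matrix is skew-symmetric and the signal is the opponent's action, copy his mixed action. This recovers the long-run guarantee of [7].

The player need not even know which of these situations he is in. A flag of the second kind has equal components. At such a flag, all rows of a game of the first kind are equally good, so copying is safe there too. The union of the two families therefore has no conflict.

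**The Bayesian error term.** Take finitely many games with deterministic signals, at most $c$ columns, and payoffs in $[-1,1]$. Let $v_n(p)$ be the value, per stage, of the $n$-stage game with prior $p$ in which II is informed. Put

$$u(p)=\min\ \max_i\sum_kp_kg^k_i,$$

where the minimum is over points $(g^k,f)\in\operatorname{conv}\Gamma_k$ with a common flag, for $k$ in the support of $p$. An empty minimum is $+\infty$. Let $\operatorname{Vex}u$ be the supremum of the linear minorants of $u$. Then

$$0\le\operatorname{Vex}u(p)-v_n(p)\le2\,C(r,c)\Big(\frac{\ln2n}{n}\Big)^{1/3},$$

with a constant that does not depend on the number of games.

The left inequality is classical [2]. For the right one, let $p\mapsto p\cdot w$ be a linear minorant of $u$. The games $\Gamma_k-w_k$ have no conflict, and $w_k\le1$. By Lemma 1, replacing $w_k$ by $\max(w_k,-1)$ creates no conflict. Now apply (4) and take the supremum over $w$.

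**Discounting.** For a discount factor $\alpha$, summation by parts gives

$$(1-\alpha)\sum_t\alpha^{t-1}X_t=(1-\alpha)^2\sum_n\alpha^{n-1}\sum_{t\le n}X_t .$$

Under the assumptions of Theorem 1(ii), apply (4) and the inequalities of Hölder and Jensen. Strategy S, which does not know $\alpha$, has normalized expected discounted payoff at least

$$-C(r,c)\,|\Gamma|\Big((1-\alpha)\ln\frac{2}{1-\alpha}\Big)^{1/3}.$$

**What a prior is worth when signals are random.** If $\mathcal F$ is itself $\sigma$-compact and has no conflict, condition (b) holds. This covers countable families. It also covers families given, for each size of game, by finitely many polynomial equations and inequalities.

Now let $\mathcal F$ be a Borel family without conflicts. Every prior on it is carried by a $\sigma$-compact subfamily, so a Bayesian can secure almost every game. A player who wants to secure every game may fail, as the following version of Cover's problem [5] shows.

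There are two rows and one column, and the signal is a coin with bias $\theta$. The payoffs are $(0,-1)$ if $\theta$ is rational and $(-1,0)$ otherwise. There is no conflict. If all these games were secured in either sense, the first coordinates of the polynomials $x_n(\theta)$ would converge pointwise to the indicator of the rationals. Baire's theorem forbids this.

Unknown noise also rules out a general rate. For continuous $\psi:[0,1]\to[0,1]$, keep the coin and take, for each $\theta$, the two games with payoffs $\pm(1-\psi(\theta),-\psi(\theta))$. This family is compact and has no conflict.

Fix a positive sequence $\varepsilon_n\to0$, and suppose that one strategy has expected average loss $O(\varepsilon_n)$ in each game. By Baire's theorem there are an integer $M$ and a rational interval on which $\psi$ is within $M\varepsilon_n$ of a polynomial of degree at most $n$, for every $n$. The $[0,1]$-valued continuous functions on that interval with this property form a compact set. The corresponding $\psi$ are thus nowhere dense. So for all $\psi$ outside a meagre set, the rate $\varepsilon_n$ is unattainable.

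**Limits of the results.** The constant $C(r,c)$ is very large, and no computational efficiency is claimed. Particular families admit faster rates than (4); with observed payoffs in a known range, the order is at most $\sqrt n$ [1]. For random signals, Theorem 2 characterizes the uniform guarantee and its conjunction with the almost sure one. It does not characterize the almost sure guarantee taken alone.

## Appendix

We show that neither the power of $n$ nor the logarithm in (4) can be lowered. No priority is claimed for the order of loss in a fixed finite family; compare [16, 21].

**Lemma.** *There are two games with four rows, deterministic signals and value zero, which form a family without conflicts and have the following property. For all large $n$, every strategy of I has expected total loss greater than $\frac1{10}n^{2/3}(\ln n)^{1/3}$ in one of them, against some strategy of II.*

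*Proof.* The payoff matrices $A$ and $B$ and the signal matrix $H$ are

$$A=\begin{bmatrix}0&0\\-1&-1\\-1&-1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&0&-1\\0&0&0\\-1&-1&-1\\-1&-1&-1\end{bmatrix},\qquad H=\begin{bmatrix}0&0&0\\0&0&0\\0&1&1\\0&1&0\end{bmatrix}.$$

Game $A$ uses the first two columns of $H$, and game $B$ uses all three. Both have value zero.

If a flag has $f_3=f_4$, the third column has weight zero, and row 1 pays zero in both games. Any other flag is impossible in $A$, and row 2 pays zero in $B$. By Lemma 1 there is no conflict.

Put $\varepsilon=\frac1{10}(\ln n/n)^{1/3}$ and $\delta=4\varepsilon$. Let II play independently with probabilities $(\frac12,\frac12)$ in $A$, and $(\frac12-\delta,\frac12,\delta)$ in $B$. Suppose that the expected total loss is at most $\varepsilon n$ in both games. Let $N_i$ count the plays of row $i$. No payoff is positive, so

$$E_A(n-N_1)\le\varepsilon n,\qquad\delta\,E_BN_1\le\varepsilon n,\qquad E_BN_3\le\varepsilon n .$$

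By Markov's inequality, the event $U=\{N_1\le n/2\}$ satisfies $P_A(U)\le2\varepsilon$ and $P_B(U)\ge\frac12$.

Only row 3 has different signal laws in the two cases. They are coins with biases $\frac12+\delta$ and $\frac12$, whose relative entropy is at most $4\delta^2$. By the chain rule, the laws of the observations of I satisfy

$$\operatorname{KL}(P_B\,\|\,P_A)\le4\delta^2E_BN_3\le64\varepsilon^3n=0.064\ln n .$$

On the other hand, passing to the indicator of $U$ cannot increase relative entropy, so

$$\operatorname{KL}(P_B\,\|\,P_A)\ge P_B(U)\ln\frac1{P_A(U)}-\ln2\ge\frac12\ln\frac1{8\varepsilon}=\Big(\frac16-o(1)\Big)\ln n .$$

For large $n$ the two bounds contradict each other. ∎
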